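# Linear Private Information Retrieval from GRS-Coded Storage with Colluding, Robust and Byzantine Servers: Sharp Asymptotics and Exact Multi-File Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error linear private retrieval of $P$ out of $M$ files from $[N,K]$ GRS-coded storage with $T\ge2$ colluding, $U$ robust (unresponsive) and $B$ Byzantine servers. No full support-rank condition is imposed. Let $n=N-U-2B\ge\max\{K,T\}$, $\kappa=K/n$, $\tau=(T-1)/n$, $\delta=1-\kappa-\tau$ and $\mu=P/M<1$, and write the linear capacity as $\frac{n}{N-U}R$. We prove that
$$-\frac1n\le R-\frac{\delta+\sqrt{\delta^2+4\kappa\tau\mu}}2\le\mu .$$
If first $n\to\infty$, with $\kappa,\tau$ tending to constants in $(0,1)$, and then $\mu\to0$, then $R$ equals $\delta+\kappa\tau\mu/\delta+O(\mu^2)$, $\sqrt{\kappa\tau\mu}+O(\mu)$ or $\kappa\tau\mu/|\delta|+O(\mu^2)$, according as $\delta$ is positive, zero or negative. For $P\ge M/2$, we determine the linear capacity exactly whenever $n\ge K(T-1)$ or $n$ divides $K(T-1)$.

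## I. Introduction

In private information retrieval (PIR) [1], a user downloads a file from several servers while hiding its index. For long files, the figure of merit is the rate, which is the number of desired symbols per downloaded symbol.

In MDS-TPIR, each of $M$ files is stored with an $[N,K]$ MDS code, and any $T$ servers may collude. For $K=1$ [2] and for $T=1$ [3], the capacity is
$$(1+\rho+\dots+\rho^{M-1})^{-1},\qquad \rho=\frac{K+T-1}{N}.\tag{1}$$
Freij-Hollanti et al. [4] achieved the rate $1-\rho$ for generalized Reed–Solomon (GRS) codes and conjectured (1) for $K+T\le N$. Holzbaur et al. [5] proved the converse for linear schemes of full support-rank, in which the nonzero query vectors that $T$ servers receive for any one file are linearly independent.

Without this condition, (1) fails. Sun and Jafar [6] showed that the linear capacity of a code with $(M,N,T,K)=(2,4,2,2)$ is $3/5$. They also found the two-file capacity for $K=N-1$ and for $(N,T,K)=(4,3,2)$. Sun, Tao, Xu and Zhang [7] extended the counterexample to $T=2$ and $N\ge K+2$, proved its optimality among linear schemes for $K=2$, and gave an $\epsilon$-error scheme for $T\ge3$ based on exterior products.

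Robust and Byzantine servers were studied in [2], [8], [9], [10], and retrieval of $P$ files at once in [10], [11]. The combined model is called U-B-MDS-TPIR. Put $n=N-U-2B$. For $n\ge KT$, Sun and Zhang [12] showed that the linear, full support-rank capacity is (1) with $N$ replaced by $n$, multiplied by $n/(N-U)$. They also gave a multi-file scheme, which is optimal for $P\ge M/2$ if $K=1$ or $T=1$. They ask what happens for $K,T>1$ when linearity and full support-rank are dropped.

This paper drops the full support-rank condition and keeps linearity. Throughout, $K\le n$, $2\le T\le n$, $1\le P<M$, and
$$t=T-1,\quad \kappa=\frac Kn,\quad\tau=\frac tn,\quad\delta=1-\kappa-\tau,\quad\mu=\frac PM .$$
Write the zero-error linear capacity of a GRS-coded system as $\frac n{N-U}R$. Our results are the following.

- For all parameters, $R^*-\frac1n\le R\le R^*+\mu$, where
$$R^*=\frac{\delta+\sqrt{\delta^2+4\kappa\tau\mu}}2 .$$
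The upper bound holds for every linear storage code with the same storage per server, even one that encodes the files jointly.

- In the limit of many servers with $\kappa,\tau\in(0,1)$ fixed,
$$R=\begin{cases}\delta+\dfrac{\kappa\tau}{\delta}\,\mu+O(\mu^2),&\delta>0,\\[2mm] \sqrt{\kappa\tau\mu}+O(\mu),&\delta=0,\\[1mm] \dfrac{\kappa\tau}{|\delta|}\,\mu+O(\mu^2),&\delta<0.\end{cases}\tag{2}$$

- For $P\ge M/2$ and $n\ge K(T-1)$, which includes the whole range $n\ge KT$ of [12],
$$R=\left(1+\frac{M-P}{Pn}\Big(K+T-1-\frac{(K-1)(T-1)}{n-T+1}\Big)\right)^{-1}.\tag{3}$$
We also find $R$ exactly when $P\ge M/2$ and $n$ divides $K(T-1)$.

Formula (1) predicts that the gain over the rate $\delta$ decays exponentially in $M$. By (2), with many servers it decays only as $1/M$. At $K+T=n$, formula (1) tends to $1/M$, whereas $R$ is about $\sqrt{\kappa\tau/M}$. So (1) can be too small by an unbounded factor. By (3), the multi-file rate of [12] is strictly suboptimal whenever $K,T\ge2$ and $P\ge M/2$.

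All our converse bounds are for linear schemes. For a fixed $\mu<1/2$, our upper and lower bounds do not coincide in general.

## II. Preliminaries

We write $[a]=\{1,\dots,a\}$, $y_+=\max\{y,0\}$ and $n'=n-t$. The degree of a polynomial vector is the largest degree of an entry. The letter $\mathbb F$ denotes a finite extension of $\mathbb F_q$. In the constructions, $o(1)$ refers to $|\mathbb F|\to\infty$ with all dimensions fixed.

### A. Problem setting

Let $\alpha_1,\dots,\alpha_N\in\mathbb F_q$ be the evaluation points of the storage code. Each server can divide out its column multiplier. So we regard a file as a vector of $\ell$ polynomials of degree less than $K$, with size $L=K\ell$. The database is a uniformly random $w\in\mathbb F_q[z]^{M\ell}$ of degree less than $K$, and server $i$ stores $w(\alpha_i)$.

A *linear scheme* assigns to each request $\mathcal P\subseteq[M]$ with $|\mathcal P|=P$ a random tuple of matrices $(Q_1,\dots,Q_N)$, independent of $w$. The truthful answer of server $i$ is $A_i=Q_iw(\alpha_i)$. There are two requirements.

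- **Privacy.** For every $T$-set $\mathcal T\subseteq[N]$, the law of $Q_{\mathcal T}=(Q_i)_{i\in\mathcal T}$ does not depend on $\mathcal P$.
- **Correctness.** The user recovers the files in $\mathcal P$ with zero error when any $U$ answers are missing and any $B$ others are altered arbitrarily.

As in [12], the download is $D=\max_{|\mathcal U|=U}\sum_{i\notin\mathcal U}H(A_i)$ in $q$-ary units, and the rate is $PL/D$. The linear capacity $\frac{n}{N-U}R$ is the supremum of the rate over all $\ell$ and all linear schemes.

### B. Preparations

Call a query tuple *good* for $\mathcal P$ if every database whose truthful answers vanish at $n$ servers is zero on the files in $\mathcal P$. The next lemma is the linear case of [12, Lemma IV.1], which goes back to [5], [8], together with its converse.

**Lemma II.1.** A linear scheme is correct if and only if its queries are good with probability one.

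*Proof.* Suppose the answers for $w$ vanish at $n$ servers. Split the other servers into $U$ silent ones and two groups of size $B$. If one group lies when the database is $w$, and the other lies when it is $0$, the user can receive the same word in both cases. So correctness forces $w$ to vanish on $\mathcal P$. Conversely, two databases consistent with one received word have equal truthful answers at $n$ or more servers. ∎

We use the Schwartz–Zippel lemma as follows. Suppose the entries of a matrix are affine functions of independent uniform elements of $\mathbb F$. If some assignment gives rank at least $r$, then the rank is at least $r$ with probability $1-o(1)$.

**Lemma II.2.** Let $\mathcal J$ be a set of $a$ servers, and let $0\le k_1,\dots,k_h\le a$ be integers with $\sum_rk_r\le as$. Let $Y_i$, $i\in\mathcal J$, be independent uniform $s\times h$ matrices over $\mathbb F$. With probability $1-o(1)$, the only $v\in\mathbb F[z]^h$ with $\deg v_r<k_r$ for all $r$ and $Y_iv(\alpha_i)=0$ for all $i\in\mathcal J$ is $v=0$.

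*Proof.* List the indices in order, with $r$ repeated $k_r$ times, and deal the list cyclically to the servers. Each server gets at most $s$ indices. Let $Y_i$ select those coordinates. Then $v_r$ vanishes at $k_r$ distinct points, so $v=0$. Now apply Schwartz–Zippel. ∎

The next lemma turns approximate privacy and correctness into exact privacy and correctness. Its first step is a known way of making approximately indistinguishable distributions exactly indistinguishable; see [13].

**Lemma II.3.** Fix $\ell$ and $s$. Suppose that over every $\mathbb F$ each request $\mathcal P$ has a law $\nu_{\mathcal P}$, with rational probabilities, on $N$-tuples of $s\times M\ell$ matrices, and that

1. the $T$-server marginals of any two of these laws are within total variation $o(1)$;
2. a sample of $\nu_{\mathcal P}$ is good for $\mathcal P$ with probability $1-o(1)$.

Then $R\ge PK\ell/(ns)$.

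*Proof.* Let $E_i$ act on signed measures by pushing forward under the map that resets the $i$-th query to zero. These operators are commuting idempotents of $\ell^1$-norm one. Put
$$\Pi=\sum_{\mathcal A\subseteq[N],\ |\mathcal A|\le T}\ \prod_{i\in\mathcal A}(1-E_i)\prod_{i\notin\mathcal A}E_i .$$
For $|\mathcal T|=T$ we have $(\prod_{i\notin\mathcal T}E_i)\Pi=\prod_{i\notin\mathcal T}E_i$, so $\Pi$ preserves $T$-server marginals.

Fix a request $\mathcal P_0$ and let $\sigma_{\mathcal P}=\Pi(\nu_{\mathcal P}-\nu_{\mathcal P_0})$. Each term of $\Pi$ depends only on a marginal of at most $T$ servers, so $\|\sigma_{\mathcal P}\|_1=o(1)$. The measures
$$\nu_{\mathcal P}-\sigma_{\mathcal P}+\sum_{\mathcal P'}|\sigma_{\mathcal P'}|\ \ge\ \nu_{\mathcal P}$$
have identical $T$-server marginals and common mass $1+o(1)$. Clear denominators. We obtain, for each $\mathcal P$, a multiset of $Z$ query tuples of which at least $Z'=(1-o(1))Z$ are good. Its projection to any $T$ servers does not depend on $\mathcal P$.

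Let each file consist of $Z'$ stripes of $\ell$ rows over an extension of $\mathbb F$ with at least $Z$ elements. Expand them into $Z$ stripes with a fixed $[Z,Z']$ MDS code. Each server can compute its shares of the new stripes. The user applies the $Z$ query tuples to these stripes in uniformly random order.

This is perfectly private. Goodness is a rank condition, so it survives field extension. Any $n$ truthful answers therefore determine $Z'$ coded stripes of each desired file, and hence the whole file. Since $\alpha_i\in\mathbb F_q$, a row over an extension field is a stack of rows over $\mathbb F_q$, so the scheme is $\mathbb F_q$-linear. Its rate is at least $PK\ell Z'/((N-U)sZ)$. ∎

We also use reduced bases [14]. Every submodule $\mathcal M\subseteq\mathbb F_q[z]^h$ has a basis $b_1,b_2,\dots$, of degrees $e_1\le e_2\le\cdots$, such that
$$\deg\sum_r f_rb_r=\max_r(\deg f_r+e_r).$$
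Indeed, a basis of least total degree has independent leading coefficient vectors. Define
$$\deg\mathcal M=\sum_re_r,\qquad\eta(\mathcal M,y)=\sum_r(y-e_r)_+ .$$
For integer $y$, $\eta(\mathcal M,y)$ is the dimension of the space of elements of degree less than $y$, and $\eta$ is linear in $y$ between consecutive integers. So $\eta$ is monotone in $\mathcal M$, and
$$y\operatorname{rank}\mathcal M'-\deg\mathcal M'\le\eta(\mathcal M,y)\qquad(\mathcal M'\subseteq\mathcal M,\ y\in\mathbb R).\tag{4}$$

## III. A Scheme with Low-Degree Queries

Our main theorem is the following.

**Theorem III.1.** Consider zero-error linear schemes on GRS-coded storage.

1. For all parameters, $R^*-\frac1n\le R\le R^*+\mu$.
2. Fix $M$, $P$ and $\kappa,\tau\in(0,1)$. Let $n\to\infty$ with $K/n\to\kappa$ and $T/n\to\tau$, and with arbitrary $U$, $B$, fields and evaluation points. Then every limit point of $R$ satisfies (2), with implied constants depending only on $\kappa$ and $\tau$.

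This section proves the lower bounds, and Section IV proves the upper bounds.

### A. An illustrative example for $(U,B,M,N,T,K)=(1,1,21,103,50,50)$

Let $P=1$. Here $n=100$. The scheme of [9] uses query polynomials of degree $49$. Interference then fills $99$ of the $100$ available dimensions, and the rate is $1/102$. Formula (1), adjusted for failures as in [12], gives about $5.3/102$.

Take $\ell=11$ and ask each server for $50$ symbols. For the undesired files, use the values of a random $50\times220$ polynomial matrix of degree only $39$. Multiply the value at each server by an independent secret invertible matrix. Fifty colluding servers then see only fifty row spaces, and we show below that these are almost uniformly distributed.

Interference now fills $89$ dimensions in each of the $50$ answer positions. This leaves room for $11\cdot50=550$ desired symbols, which is one file. The rate approaches $11/102$. By Theorem IV.1, no linear scheme exceeds $13.8/102$.

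### B. General achievable scheme

**Proposition III.2.** Let $0\le j\le t$ be an integer and let $b=n-K-t+j$. If $b\ge1$ and $jb(M-P)\le PKt$, then $R\ge b/n$.

Set $\ell=b$, $s=PK$ and $h=(M-P)\ell$, so that $jh\le ts$. The user draws the following over $\mathbb F$, independently and uniformly:

- an $s\times h$ polynomial matrix $H(z)$ of degree at most $t-j$;
- for each server, an invertible $s\times s$ matrix $G_i$ and an $s\times P\ell$ matrix $X_i$.

The query $Q_i$ equals $G_iX_i$ on the columns of the desired files and $G_iH(\alpha_i)$ on the other columns.

For $j=0$ this is a randomized form of the scheme of [4], [9]. Hiding dependencies among queries by randomizing each server's basis is an idea of Sun and Jafar [6].

### C. Correctness, privacy and rate

We verify the hypotheses of Lemma II.3.

*1) Correctness.* Fix $n$ servers. After $G_i$ is removed, the answers are $X_iv(\alpha_i)+f(\alpha_i)$. Here $v$ consists of the desired files, and $f\in\mathbb F[z]^s$ has degree less than $K+t-j=n-b$. By Schwartz–Zippel, it suffices to find one choice of the $X_i$ for which these values determine $(v,f)$.

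List each of the $P\ell$ coordinates of $v$ exactly $K$ times in succession. The list has $sb$ items. Let the $p$-th item be selected by server $p\bmod n$ in answer position $\lceil p/b\rceil$, and set all other rows of the $X_i$ to zero.

In each answer position, $b$ distinct servers select an item, and the other $n-b$ reveal that entry of $f$. After subtracting $f$, we know each coordinate of $v$ at $K$ distinct points. A union bound over the $n$-sets shows that the queries are good with probability $1-o(1)$.

*2) Privacy.* The desired columns are uniform and independent of the other columns. The next lemma handles the rest.

**Lemma III.3.** Let $H$ and the $G_i$ be as above, for any $s$ and $h$. If $0\le j\le t$ and $jh\le ts$, then for every $T$-set $\mathcal T$ the tuple $(G_iH(\alpha_i))_{i\in\mathcal T}$ is within total variation $o(1)$ of uniform.

*Proof.* Call a tuple $Y=(Y_i)_{i\in\mathcal T}$ of $s\times h$ matrices *typical* if no nonzero $v\in\mathbb F[z]^h$ of degree less than $j$ satisfies $Y_iv(\alpha_i)=0$ at $t$ of the servers in $\mathcal T$. By Lemma II.2, a fraction $1-o(1)$ of all tuples is typical.

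Fix a typical $Y$. Let $\mathcal L$ be the space of tuples of row vectors $(c_i)\in(\mathbb F^s)^{\mathcal T}$ for which the vectors $c_iY_i$ are the values of one polynomial vector of degree at most $t-j$. By the parity checks of a Reed–Solomon code, $\mathcal L$ is the kernel of
$$(c_i)\longmapsto\Big(\sum_{i\in\mathcal T}\beta_i\alpha_i^kc_iY_i\Big)_{0\le k<j}\in\mathbb F^{jh},$$
where all $\beta_i\ne0$. The transpose of this map is $v\mapsto(\beta_iY_iv(\alpha_i))_i$. Since $Y$ is typical, the map is onto even if any one $c_i$ is held at zero. Hence $\dim\mathcal L=Ts-jh$, and $\mathcal L$ projects onto each factor $\mathbb F^s$.

Stacking $s$ elements of $\mathcal L$ gives a tuple of $s\times s$ matrices $(C_i)$. For uniform elements each $C_i$ is uniform, so all are invertible with probability $1-o(1)$. Each invertible tuple gives a distinct choice of $G_i=C_i^{-1}$ and $H$ with $G_iH(\alpha_i)=Y_i$ on $\mathcal T$. So $Y$ has probability at least
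$$(1-o(1))\frac{|\mathbb F|^{s(Ts-jh)}}{|\mathbb F|^{Ts^2}\,|\mathbb F|^{sh(T-j)}}=(1-o(1))|\mathbb F|^{-Tsh}.$$
This holds uniformly over typical $Y$, which proves the lemma. ∎

*3) Rate.* Lemma II.3 gives $R\ge PK\ell/(ns)=b/n$. This proves Proposition III.2.

It remains to choose $j$. We always have $R\ge\mu$: take $\ell=n$ and uniform queries with $MK$ rows, which retrieve the whole database by Lemma II.2. So assume $R^*>\max\{\mu,1/n\}$.

Note that $R^*(R^*-\delta)=\kappa\tau\mu$. Hence $0<R^*-\delta<\tau$, and $j=\lfloor n(R^*-\delta)\rfloor$ lies between $0$ and $t$. Then $b=\lfloor nR^*\rfloor\ge1$ and $jb\le n^2\kappa\tau\mu=KtP/M$. Proposition III.2 gives $R\ge R^*-1/n$.

## IV. Converse Bounds

Fix a linear scheme. We have $H(A_i)\ge H(A_i\mid Q_i)=\mathbb E\operatorname{rank}Q_i$. Keep the $n$ servers of least expected rank, call them $[n]$, and define $x$ by
$$\sum_{i\in[n]}\mathbb E\operatorname{rank}Q_i=xML .$$
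Then $D\ge\frac{N-U}{n}xML$, so
$$\frac{N-U}n\cdot\frac{PL}D\le\frac\mu x.\tag{5}$$
Let $\mathcal K$ be the random space of databases whose answers vanish on $[n]$. We use three facts.

- **(F1)** Under request $\mathcal P$, every element of $\mathcal K$ is zero on the files in $\mathcal P$. This is Lemma II.1.
- **(F2)** For $|\mathcal S|=t$ and $i\notin\mathcal S$, neither the law of $Q_{\mathcal S}$ nor the conditional law of $Q_i$ given $Q_{\mathcal S}$ depends on the request.
- **(F3)** Let $G$ be a subspace of a coordinate space, and let a random set contain each coordinate with probability $p$. The vectors of $G$ that vanish on this set form a space of expected dimension at most $(1-p)\dim G$. To see this, count the chosen coordinates in a fixed information set of $G$.

### A. A bound for every linear storage code

**Theorem IV.1.** Suppose each server stores $ML/K$ linearly independent linear functions of the database, chosen arbitrarily. Then every linear scheme satisfies
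$$1-x\le(1-\mu)(1-\kappa x)(1-\tau x).\tag{6}$$

The proof applies the Harder–Narasimhan filtration [15] to a random subspace. Let $\mathcal N$ be a random subspace of a finite-dimensional $\mathbb F_q$-space $V$. For a subspace $G$, put $r(G)=\mathbb E\dim\big((G+\mathcal N)/\mathcal N\big)$. For $\lambda\in[0,1]$, let $V^\lambda$ be a maximizer of $\lambda\dim G-r(G)$ of largest dimension. Note that $V^1=V$.

**Lemma IV.2.** The spaces $V^\lambda$ are unique, increasing and right-continuous in $\lambda$. Moreover:

1. If $(V',\mathcal N')$ is another such pair and $f:V\to V'$ is a fixed linear map with $f(\mathcal N)\subseteq\mathcal N'$ almost surely, then $f(V^\lambda)\subseteq V'^{\lambda}$.
2. $r(V^\lambda)=\lambda\dim V^\lambda-\int_0^\lambda\dim V^\nu\,d\nu$. In particular, $\mathbb E\dim\mathcal N=\int_0^1\dim V^\nu\,d\nu$.

*Proof.* Let $\lambda\le\lambda'$, $G=V^\lambda$, $G'=V'^{\lambda'}$ and $G_0=G\cap f^{-1}(G')$. The map $f$ induces a surjection from $(G+\mathcal N)/(G_0+\mathcal N)$ onto $(fG+G'+\mathcal N')/(G'+\mathcal N')$. Since $G$ is a maximizer,
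$$r'(fG+G')-r'(G')\le r(G)-r(G_0)\le\lambda\dim(G/G_0)\le\lambda'\dim\big((fG+G')/G'\big).$$
So $fG+G'$ is also a maximizer at $\lambda'$, and $fG\subseteq G'$. This proves part 1. Taking $f$ to be the identity gives uniqueness and monotonicity.

The maximum value is a convex, piecewise linear function of $\lambda$. It vanishes at $0$ and has right derivative $\dim V^\lambda$. This gives right-continuity and part 2. ∎

The *slopes* of an increasing, right-continuous chain $(G^\lambda)_{\lambda\in[0,1]}$ are the $\dim G^1$ numbers in $[0,1]$ of which exactly $\dim G^\lambda$ are at most $\lambda$, for every $\lambda$. Part 2 says that $r(V^\lambda)$ is the sum of the slopes that are at most $\lambda$.

*Proof of Theorem IV.1.* Fix a $t$-set $\mathcal S\subset[n]$ and condition on $Q_{\mathcal S}$. For $i\in[n]\setminus\mathcal S$, apply Lemma IV.2 to the storage space $V_i=\mathbb F_q^{ML/K}$ and the random subspace $\ker Q_i$. By (F2), the chain $V_i^\lambda$ does not depend on the request. Pool the slopes of these $n'$ chains into one list $(\beta_k)$ of length $n'ML/K$.

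Let $G^\lambda$ be the space of databases whose answers vanish on $\mathcal S$ and whose share lies in $V_i^\lambda$ for every $i\in[n]\setminus\mathcal S$. Let $(\gamma_k)$ be the slopes of this chain. Let $G^\lambda_{\mathcal P}$ be the subspace of $G^\lambda$ on which the files in $\mathcal P$ vanish.

Under request $\mathcal P$, the space $\mathcal K\cap G^\lambda$ is a random subspace of $G^\lambda_{\mathcal P}$, by (F1). The storage map of server $i$ sends it into $\ker Q_i$. By part 1 of Lemma IV.2, the $\nu$-th term of the associated chain lies in $G_{\mathcal P}^{\min\{\nu,\lambda\}}$. By part 2,
$$\mathbb E\dim(\mathcal K\cap G^\lambda)\le\int_0^1\dim G_{\mathcal P}^{\min\{\nu,\lambda\}}\,d\nu .$$
On the other hand, the answer of server $i$ has expected rank at most $r(V_i^\lambda)$ on $G^\lambda$. So the left side is at least $\dim G^\lambda-\sum_{\beta_k\le\lambda}\beta_k$.

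Average over a uniform request. By (F3), the right side becomes at most $(1-\mu)\sum_{\gamma_k\le\lambda}(1-\gamma_k)$. Therefore
$$\sum_{\gamma_k\le\lambda}\big(\mu+(1-\mu)\gamma_k\big)\le\sum_{\beta_k\le\lambda}\beta_k\qquad\text{for all }\lambda\in[0,1].$$
Summation by parts with the positive decreasing weight $1/(\mu+(1-\mu)\lambda)$ gives
$$\dim G^1\le\sum_k\varphi(\beta_k),\qquad\varphi(\lambda)=\frac{\lambda}{\mu+(1-\mu)\lambda}.$$

Now average over $Q_{\mathcal S}$ and a uniform $\mathcal S$. The mean of $\dim G^1$ is at least $(1-\tau x)ML$. The mean of $\sum_k\beta_k$ is $(1-\tau)xML$, so the mean slope is $\kappa x$. Since $\varphi$ is concave,
$$1-\tau x\le\frac{1-\tau}{\kappa}\varphi(\kappa x)=\frac{(1-\tau)x}{1-(1-\mu)(1-\kappa x)} .$$
This rearranges to (6). ∎

*Proof of the upper bound in Theorem III.1(1).* If $x\ge1$, then $\mu/x\le\mu$. Otherwise, put $Y=(1-\kappa x)(1-\tau x)=1-x+\delta x+\kappa\tau x^2$. By (6), $Y\ge1-x$ and $\mu Y\le\delta x+\kappa\tau x^2$. Hence $y=\mu/x$ satisfies
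$$y^2\le(\delta+\mu)y+\kappa\tau\mu .$$
The positive root of the corresponding equation is $R^*$ with $\delta$ replaced by $\delta+\mu$. Since $R^*$ is $1$-Lipschitz in $\delta$ when $\kappa\tau\mu$ is fixed, $y\le R^*+\mu$. Now use (5). ∎

### B. A recursive bound for GRS storage

When $\delta>0$, the error $\mu$ has the same order as the gain in (2), so we need a finer bound. Define
$$\Delta_1=1,\qquad\Delta_{m+1}=1+(\kappa+\tau)\Delta_m-\frac{\kappa\tau}{m}\Delta_m^2 .\tag{7}$$
Without its last term, this recursion produces the geometric sum in (1).

**Theorem IV.3.** For linear schemes on GRS storage, with $m_0=\lfloor M/P\rfloor$,
$$\frac1R\ge\Delta_{m_0}-\frac{m_0^2}{\kappa\tau\sqrt n}.$$

*Proof.* Merge $m_0$ disjoint groups of $P$ files into single files and set the remaining files to zero. This cannot increase any rank. So assume $P=1$ and $M=m_0$.

Put $x_0=1$, $x_m=\Delta_m/m$ for $m\ge1$, and $\omega_m=\kappa x_m$. Then (7) reads
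$$1-x_{m+1}=\frac m{m+1}(1-\kappa x_m)(1-\tau x_m)\qquad(m\ge0).\tag{8}$$
The number $x_*=(-\delta)_+/(\kappa\tau)\le1$ satisfies $1-x_*=(1-\kappa x_*)(1-\tau x_*)$. By induction, $x_*\le x_m\le1$. Consequently
$$0\le y_m:=K-t\omega_m\le n'.\tag{9}$$

*Step 1: degrees of subspaces.* Let $G$ be an $\mathbb F_q(z)$-subspace of $\mathbb F_q(z)^{M\ell}$. For $\mathcal J\subseteq[n]$, let $G_{\mathcal J}$ be the module of polynomial vectors $v\in G$ with $Q_iv(\alpha_i)=0$ for all $i\in\mathcal J$. Put $c(G)=\deg G_\emptyset\ge0$.

The values of $G_\emptyset$ at $\alpha_i$ form a space of dimension $\dim G$, because an element that vanishes there can be divided by $z-\alpha_i$. Let $r_i(G)$ be the rank of $Q_i$ on this space. Both $r_i(G)$ and $\dim G-r_i(G)$ increase with $G$. Counting the elements of degree below a large integer gives
$$\deg G_{\mathcal J}=c(G)+\sum_{i\in\mathcal J}r_i(G).\tag{10}$$

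If $G'$ is the kernel of a coordinate projection on $G$, then $c(G')\le c(G)$. Indeed, for large $e$, the elements of $G_\emptyset$ of degree less than $e$ have an image of dimension $e(\dim G-\dim G')-c(G)+c(G')$. This image lies in a module of rank $\dim G-\dim G'$, so its dimension is at most $e(\dim G-\dim G')$.

For $A\subseteq[M]$, let $V^A$ be the subspace supported on the files in $A$. Define
$$\eta_m=\mathbb E\,\eta(V^A_{\mathcal S},t\omega_m),$$
where $A$ is a uniform $m$-set and $\mathcal S\subset[n]$ is a uniform $t$-set. By (F2), this does not depend on the request. We have $\eta_0=0$, and we shall prove
$$\eta_{m+1}\le\eta_m+(m+1)\ell\sqrt n\qquad(0\le m<M).\tag{11}$$

*Step 2: using correctness.* Choose a uniform $(m+1)$-set $A$, a uniform $\theta\in A$ and a uniform $\mathcal S$, and draw the queries for request $\theta$. For an integer $e$, let $G=G(\mathcal S,e)$ be the $\mathbb F_q(z)$-span of the elements of $V^A_{\mathcal S}$ of degree less than $e$. Let $G'=G\cap V^{A\setminus\{\theta\}}$.

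Write $g$, $g'$ and $c$ for the expectations of $\dim G$, $\dim G'$ and $c(G)$. Write $r$ and $r'$ for the expectations of $r_i(G)$ and $r_i(G')$ at a uniform $i\in\mathcal S$. Define $\bar r$ and $\bar r'$ in the same way at a uniform $i\notin\mathcal S$. Given $A$, the space $G$ is independent of $\theta$, so (F3) yields $g'\le\frac m{m+1}g$.

Let $F$ be the span of the elements of $G_{[n]}$ of degree less than $K$. By (F1), $F\subseteq G'$. The vectors of degree less than $K$ in a reduced basis of $G_{[n]}$ form a reduced basis of $F_{[n]}$. Put $\eta'=\eta(V_{\mathcal S}^{A\setminus\{\theta\}},t\omega_m)$. By (10), (4) and (9),
$$\begin{aligned}K\dim G-\deg G_{[n]}&\le K\dim F-\deg F_{\mathcal S}-\sum_{i\notin\mathcal S}r_i(F)\\&\le\eta'+y_m\dim F-\sum_{i\notin\mathcal S}r_i(F)\\&\le\eta'+\frac{y_m}{n'}\sum_{i\notin\mathcal S}\big(\dim F-r_i(F)\big).\end{aligned}$$
Replacing $F$ by $G'$ only increases the last sum. Taking expectations gives
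$$Kg-c-tr-n'\bar r\le\eta_m+y_m(g'-\bar r').\tag{12}$$
Applying (4) to $G'_{\mathcal S}$ and using $c(G')\le c(G)$ gives
$$g'-r'\le(1-\omega_m)g'+(c+\eta_m)/t.\tag{13}$$

Substitute (13) into (12). By (8), $K-\frac m{m+1}y_m(1-\omega_m)=n\omega_{m+1}$. By (9), $1+y_m/t\le n/t$. After multiplying by $t/n$, we obtain
$$t\omega_{m+1}g-c-tr\le\eta_m+\frac tn\big(n'(\bar r-r)+y_m(r'-\bar r')\big).\tag{14}$$

*Step 3: averaging over $e$.* Let $\mathcal S'$ arise from $\mathcal S$ by exchanging a uniform $i\in\mathcal S$ for a uniform $i'\notin\mathcal S$. Multiplication by $z-\alpha_{i'}$ shows that $G(\mathcal S,e)\subseteq G(\mathcal S',e+1)$. The triples $(\mathcal S,i,i')$ and $(\mathcal S',i',i)$ have the same law. Hence
$$\bar r(e)\le r(e+1),\qquad r'(e)\le\bar r'(e+1).$$
So over any interval of integers $e$, the sums of $\bar r-r$ and of $r'-\bar r'$ are each at most $(m+1)\ell$, by telescoping.

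Average (14) over $e=\lceil t\omega_{m+1}\rceil+k$ for $0\le k<\lceil\sqrt n\rceil$. Since $tn'\le n^2/4$, the right side averages to at most $\eta_m+\frac12(m+1)\ell\sqrt n$.

Let $e_1,e_2,\dots$ be the degrees in a reduced basis of $V^A_{\mathcal S}$. By (10), the left side of (14) equals
$$\mathbb E\sum_{e_a<e}(t\omega_{m+1}-e_a)\ \ge\ \eta_{m+1}-k(m+1)\ell .$$
The mean of $k$ is at most $\frac12\sqrt n$. This proves (11).

*Step 4: conclusion.* By (11), $\eta_M\le M^2\ell\sqrt n$. Applying (4) and (10) to the whole space gives
$$\eta_M\ge t\omega_MM\ell-\tau xML=\tau K\ell\,(\Delta_M-Mx).$$
Hence $Mx\ge\Delta_M-M^2/(\kappa\tau\sqrt n)$, and (5) finishes the proof. ∎

*Proof of Theorem III.1(2).* Every limit point of $R$ is at least $R^*$, and $R^*$ has the expansions in (2). For $\delta=0$, the upper bound follows from part 1. In the other two cases, Theorem IV.3 bounds every limit point by $1/\Delta_{m_0}$, and $1/m_0=\mu+O(\mu^2)$.

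If $\delta<0$, then $\Delta_m\ge mx_*=m|\delta|/(\kappa\tau)$, which gives the claim.

If $\delta>0$, then (7) gives $\Delta_m\le1/\delta$. So $u_m=1/\delta-\Delta_m$ satisfies $u_{m+1}\le(1-\delta)u_m+\kappa\tau/(\delta^2m)$. Iterating,
$$u_m\le\frac{(1-\delta)^{m-1}}\delta+\frac{\kappa\tau}{\delta^2}\sum_{k=1}^{m-1}\frac{(1-\delta)^{m-1-k}}k=\frac{\kappa\tau}{\delta^3m}+O(m^{-2}).$$
Thus $1/\Delta_m\le\delta+\kappa\tau/(\delta m)+O(m^{-2})$. ∎

## V. Exact Linear Capacity for $P\ge M/2$

Let $\varepsilon$ be the fractional part of $Kt/n$, and put
$$\rho^*=\kappa+\tau-\kappa\tau+\frac{\varepsilon(1-\varepsilon)}{Kn'} .$$

**Theorem V.1.** For zero-error linear schemes on GRS storage with $P\ge M/2$,
$$R\le\Big(1+\frac{M-P}P\rho^*\Big)^{-1}.$$
Equality holds if $n\ge K(T-1)$ or if $n$ divides $K(T-1)$.

For $n\ge Kt$ we have $n\rho^*=K+t-(K-1)t/n'$, which gives (3). For $T=M=2$ and $U=B=0$ this is the rate of [7], so that scheme is optimal among linear schemes for every $K$ in its range.

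### A. Achievable scheme

We follow the disguise-and-squeeze pattern of [6], [7]. Exterior products were used for query design in [7]. The new ingredient is a padding space, which removes all dependencies among $T-1$ servers and keeps dependencies among $T$ servers.

We construct integers $u$ and $\ell$ with $nu=K\ell$, random $u\times\ell$ matrices $X_1,\dots,X_N$, and a random $u\times\ell$ polynomial matrix $H$ with row degrees at most $d_1,\dots,d_u$.

**Case 1: $n$ divides $Kt$.** Take $u=K$ and $\ell=n$. Let the $X_i$ be independent and uniform. Let $H$ be uniform, with all $d_r=t-Kt/n$.

**Case 2: $n>Kt$.** Put
$$a=n-Kt,\qquad a'=t\binom{n-1}{K-1}-\binom nK+\binom{n-t}K,$$
$$\ell=a\binom nK+na',\qquad u=a\binom{n-1}{K-1}+Ka' .$$
A union bound on the $K$-subsets that meet a fixed $t$-set shows that $a'\ge0$.

- Identify $\mathbb F^\ell$ with $(\bigwedge^K\mathbb F^n)^a\oplus\mathcal Z$, where $\mathcal Z=\mathbb F^{na'}$ is the padding. Let $v_i=(1,\alpha_i,\dots,\alpha_i^{n-1})$ and
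$$\mathcal V_i=\Big(v_i\wedge{\textstyle\bigwedge^{K-1}}\mathbb F^n\Big)^a\oplus\mathcal Z .$$
- Draw the $u$ rows of each $X_i^0$ independently and uniformly from $\mathcal V_i$.
- Put $h=a\binom{n-T}{K-1}\le u$. Let $d_r=t$ for $h$ indices $r$, and $d_r=t-1$ for the other $u-h$. Row $r$ of $H^0(z)$ is $(1,z,\dots,z^{d_r})$, placed on its own block of columns. There are enough columns by (16) below.
- Set $X_i=X_i^0S$ and $H=H^0S$, where $S$ is a uniform invertible $\ell\times\ell$ matrix.

**Query structure.** In both cases, each file consists of $n$ stripes of $\ell$ rows, and every stripe uses an independent sample. For server $i$, a desired stripe is assigned $X_i$. An undesired stripe is assigned $G_iH(\alpha_i)$, where the $G_i$ are independent uniform invertible $u\times u$ matrices. The query $Q_i$ is the block-diagonal matrix of these $Mn$ blocks, multiplied on the left by an independent uniform matrix $C_i$ with
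$$s=Pnu+(M-P)\sum_r(K+d_r)$$
rows.

### B. Correctness, privacy and rate

In Case 2, any $n$ of the $v_i$ form a basis of $\mathbb F^n$. In the induced basis of $\mathbb F^\ell$, the corresponding $\mathcal V_i$ are coordinate subspaces. So for $1\le j\le n$, any $j$ of the $\mathcal V_i$ span a space of dimension
$$f(j)=\ell-a\binom{n-j}K.\tag{15}$$
The choice of $a$ and $a'$ gives
$$f(t)=tu,\qquad f(T)=tu+h\le\ell .\tag{16}$$

*1) Correctness.* Fix $n$ servers. We first show that, with probability $1-o(1)$, the values $X_iv(\alpha_i)$ determine a stripe $v$. In Case 1 this is Lemma II.2. In Case 2, use the basis induced by these servers. Each coordinate outside $\mathcal Z$ lies in exactly $K$ of their spaces $\mathcal V_i$; assign it to those servers. Deal each coordinate of $\mathcal Z$ cyclically to $K$ servers. Every server receives $u$ coordinates, and every coordinate is read at $K$ points. Schwartz–Zippel gives the claim.

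Next, absorb the $G_i$ into the uniform matrices $C_i$. Each symbol entering $C_i$, viewed as a function on the $n$ servers, is interpolated by a polynomial. Its degree is less than $n$ for a desired stripe, and less than $\min\{n,K+d_r\}$ for row $r$ of an undesired stripe. These bounds sum to at most $ns$. By Lemma II.2, the answers determine all these symbols with probability $1-o(1)$. So the queries are good with probability $1-o(1)$.

*2) Privacy.* It suffices to show that $(X_i)_{i\in\mathcal T}$ and $(G_iH(\alpha_i))_{i\in\mathcal T}$ are within total variation $o(1)$. In Case 1 this is Lemma III.3 with $j=Kt/n$. In Case 2, consider the following property of $T$ subspaces of $\mathbb F^\ell$:

$(*)$ Each has dimension $u$, any $t$ of them are independent, and all $T$ span a space of dimension $tu+h$.

The row spaces of the $H^0(\alpha_i)$, $i\in\mathcal T$, satisfy $(*)$ by the Vandermonde determinant.

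The row spaces of the $X_i^0$ satisfy $(*)$ with probability $1-o(1)$. Indeed, $f$ is concave on $\{0,\dots,n\}$ and $f(0)\ge0$, so (16) gives $f(j)\ge ju$ for $j\le t$. By Hall's theorem, we can choose disjoint sets of $u$ coordinate vectors from any $t$ of the $\mathcal V_i$. By Schwartz–Zippel, any $t$ of the row spaces are therefore independent and of dimension $u$. Since $f(t)=tu$, their sum equals the sum of the corresponding $\mathcal V_i$, and so contains $\mathcal Z$. Also, each row space maps onto $\mathcal V_i/\mathcal Z$ with probability $1-o(1)$, because $u\ge\dim(\mathcal V_i/\mathcal Z)$. Hence $T$ of them span a space of dimension $f(T)$.

Finally, $GL_\ell(\mathbb F)$ is transitive on the tuples satisfying $(*)$. To see this, consider the relations $\sum_{i\in\mathcal T}y_i=0$ with $y_i$ in the $i$-th subspace. They form a space of dimension $u-h$, which projects injectively to each subspace. Take a basis of the relations and extend its components to a basis of each subspace. The linear dependencies among the resulting $Tu$ vectors are the same for every such tuple. So an invertible map carries any tuple to any other.

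Thus, outside an event of probability $o(1)$, both views consist of uniform bases of a uniform tuple satisfying $(*)$.

*3) Rate.* Lemma II.3 gives
$$R\ge\frac{Pnu}s=\Big(1+\frac{M-P}P\rho\Big)^{-1},\qquad\rho=\frac1{nu}\sum_r(K+d_r).$$
In Case 1, $\rho=\kappa+\tau-\kappa\tau=\rho^*$. In Case 2, $\ell-tu=a\binom{n'}K=n'h/K$ and $\ell=nu/K$. So $h/u=(n-Kt)/n'$, and
$$n\rho=K+t-1+\frac{n-Kt}{n'}=n\rho^* .$$

### C. An example for $(P,M,U,B,N,T,K)=(2,3,1,0,7,3,2)$

Here $n=6$, $a=2$, $a'=1$, $\ell=36$ and $u=12$. For each stripe, desired or not, two servers' blocks span $24$ dimensions and three servers' blocks span $30$. The matrix $H^0$ has six rows of degree $1$ and six of degree $2$, so $\rho^*=7/12$. The linear capacity is $24/31$, while the scheme of [12] has rate $3/4$.

### D. The converse bound

We use the notation of Section IV. Fix a request $\mathcal P$, let $\mathcal R=[M]\setminus\mathcal P$, and let $\ell_0=(M-P)\ell$. Since $P\ge M/2$, there is a request $\mathcal P'\supseteq\mathcal R$. Under $\mathcal P'$, the answer map is injective on databases supported on $\mathcal R$. Under $\mathcal P$, the space $\mathcal K$ is supported on $\mathcal R$, and $xML\ge ML-\mathbb E\dim\mathcal K$. By (5), it suffices to prove that under $\mathcal P$,
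$$\mathbb E\dim\mathcal K\le(1-\rho^*)K\ell_0.\tag{17}$$

Fix a $t$-set $\mathcal S\subset[n]$ and condition on $Q_{\mathcal S}$. Let $\mathcal M$ be the module of polynomial vectors supported on $\mathcal R$ whose answers vanish on $\mathcal S$. It contains $\prod_{i\in\mathcal S}(z-\alpha_i)\,\mathbb F_q[z]^{\ell_0}$. So it has a reduced basis $b_1,\dots,b_{\ell_0}$, whose values at each $\alpha_i$ with $i\notin\mathcal S$ span $\mathbb F_q^{\ell_0}$. Put $k_r=(K-e_r)_+$, a nonincreasing sequence, and
$$p_r=\sum_{i\in[n]\setminus\mathcal S}\Pr\big[Q_ib_r(\alpha_i)\notin\operatorname{span}\{Q_ib_{r'}(\alpha_i):r'<r\}\big]\in[0,n'].$$
By (F2), $p_r$ does not depend on the request.

*Request $\mathcal P'$.* The servers outside $\mathcal S$ act injectively on $\{\sum_{r\le j}f_rb_r:\deg f_r<k_r\}$. Hence
$$\sum_{r\le j}k_r\le\sum_{r\le j}p_r\qquad\text{for all }j.\tag{18}$$
In particular, every $k_r\le n'$.

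Let $k=Kn'/n$. Averaging over $Q_{\mathcal S}$ and a uniform $\mathcal S$ gives
$$\mathbb E\sum_rk_r\le k\ell_0\le\mathbb E\sum_rp_r.\tag{19}$$
Indeed, for each query tuple we can choose $K\ell_0$ answer symbols that are independent on $\mathcal R$. On average, a fraction $t/n$ of them lies in $\mathcal S$, which gives the first inequality. A fraction $n'/n$ lies outside $\mathcal S$, which gives the second.

*Request $\mathcal P$.* Order the servers outside $\mathcal S$ uniformly at random as $i_1,\dots,i_{n'}$. Impose their answers in turn on the elements of $\mathcal M$ of degree less than $K$, which form a space of dimension $\sum_rk_r$. If $k_r\ge j$, then $b_r\prod_{j'<j}(z-\alpha_{i_{j'}})$ lies in this space and is annihilated by the first $j-1$ servers. So the $j$-th server lowers the expected dimension by at least $\frac1{n'}\sum_{k_r\ge j}p_r$. Summing over $j$ gives
$$n'\,\mathbb E[\dim\mathcal K\mid Q_{\mathcal S}]\le\sum_rk_r(n'-p_r).\tag{20}$$

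*Combining the two requests.* Put $m=\lfloor k\rfloor$ and $\sigma=n'-2m-1$. Every integer $y$ satisfies $(y-m)(y-m-1)\ge0$, that is,
$$y(n'-y)\le m(m+1)+\sigma y.\tag{21}$$
By (18) and summation by parts, $\sum_r\psi(k_r)(p_r-k_r)\ge0$ for every nonnegative nondecreasing function $\psi$. We add such a sum to the right side of (20).

If $\sigma\ge0$, take $\psi(y)=y$. The $r$-th term becomes $k_r(n'-k_r)\le m(m+1)+\sigma k_r$.

If $\sigma<0$, take $\psi(y)=(y+\sigma)_+$. Then the $r$-th term is at most $m(m+1)+\sigma p_r$. For $k_r\ge-\sigma$, this is (21) at $y=k_r$. For $k_r<-\sigma$, the term is at most $-\sigma(n'-p_r)$, and we use (21) at $y=n'$.

In either case, (19) gives
$$n'\,\mathbb E\dim\mathcal K\le\ell_0\big(m(m+1)+\sigma k\big)=\ell_0\big(k(n'-k)-\varepsilon(1-\varepsilon)\big).$$
The equality uses $k=K-Kt/n$. Since $k(n'-k)=Kn'(1-\kappa)(1-\tau)$, this is (17), and Theorem V.1 follows. ∎

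## VI. Conclusion

We studied zero-error linear U-B-MDS-TPIR on GRS-coded storage without the full support-rank condition. When $K$ and $T$ are constant fractions of a large $n$, we found the leading dependence of the linear capacity on $P/M$, with its exact constant, on both sides of the threshold $K+T=n$ and at the threshold. For $P\ge M/2$, we found the exact linear capacity when $n\ge K(T-1)$ or $n$ divides $K(T-1)$.

We do not know whether the recursion (7) is attained in the many-server limit for a fixed $M\ge3$, whether Theorem V.1 is tight for the remaining parameters, or whether nonlinear schemes can improve the constants in (2).

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," arXiv:1605.00635.

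[3] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," arXiv:1609.08138.

[4] R. Freij-Hollanti, O. Gnilke, C. Hollanti and D. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062.

[5] L. Holzbaur, R. Freij-Hollanti, J. Li and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552.

[6] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," arXiv:1701.07807.

[7] R. Sun, R. Tao, J. Xu and Y. Zhang, "A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond," arXiv:2603.10769.

[8] K. Banawan and S. Ulukus, "The capacity of private information retrieval from Byzantine and colluding databases," arXiv:1706.01442.

[9] R. Tajeddine, O. W. Gnilke, D. Karpuk, R. Freij-Hollanti and C. Hollanti, "Private information retrieval from coded storage systems with colluding, Byzantine, and unresponsive servers," arXiv:1806.08006.

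[10] Y. Zhang and G. Ge, "Private information retrieval from MDS coded databases with colluding servers under several variant models," arXiv:1705.03186.

[11] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, vol. 64, no. 10, 2018.

[12] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

[13] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *Proc. CRYPTO*, 2016.

[14] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, no. 3, 1975.

[15] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.
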